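# A GOLDEN RATIO BARRIER FOR ADAPTING TO THE BYZANTINE FRACTION UNDER UNIFORM GRADIENT HETEROGENEITY ON A SUBLEVEL SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonconvex federated learning with an unknown fraction $\delta<1/2$ of Byzantine workers. Murata et al. (2024) reach the minimax squared gradient norm $O(\delta^2\zeta^2)$ without knowing $\delta$, provided that every honest gradient is within $\zeta$ of the honest mean at every point. We ask how far this assumption can be weakened. Throughout, the local objectives are $L$-smooth, the initial gap is at most $\Delta$, and $\zeta^2\le L\Delta$. The server knows $L$, $\Delta$ and the heterogeneity bound, and guarantees may not depend on a bound on the gradients.

If the assumption is imposed only on the initial sublevel set, the optimal error remains $\Theta(\delta^2\zeta^2)$ for known $\delta$. For unknown $\delta$, the best power attainable uniformly in the number of workers is exactly $\delta^{\sqrt5-1}$. This follows from matching upper and lower bounds for every heterogeneity bound that is a nondecreasing function of the loss. When the bound grows like the $p$-th power of the loss, the adaptive rate $\delta^2$ survives if and only if $p\le1$. Under mean heterogeneity, with $\delta\le1/4$, adaptation leaves the exponent unchanged for every $p$.

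## 1 INTRODUCTION

When honest workers hold different data, a server cannot fully separate them from Byzantine workers, and some optimization error remains however long training runs. If the *mean* squared distance between local and global gradients is at most $\zeta^2$, the optimal squared gradient norm is of order $\delta\zeta^2$ (Karimireddy et al., 2022). Murata et al. (2024) showed that a bound on the *maximum* distance improves this to $\delta^2\zeta^2$. Their method, Momentum Screening (MS), is also *adaptive*: it attains this error without being told $\delta$. Adaptivity matters here, because the gain from $\delta$ to $\delta^2$ is largest when attackers are few, and a server can rarely be sure that they are.

The analysis of MS requires the heterogeneity bound on all of $\mathbb R^d$. This already fails for two quadratics with different Hessians. The usual remedy in optimization is to impose an assumption only on the sublevel set $\{x:f(x)\le f(x^0)\}$, which a descent method never leaves. A finite $\zeta$ then exists whenever that set is bounded. This version is also closer to what is measured in practice, where heterogeneity is observed along training trajectories.

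We show that this remedy costs nothing in order when $\delta$ is known, and changes the optimal exponent when $\delta$ is unknown.

**Main Contributions.** We assume $L$-smooth local objectives, an initial gap of at most $\Delta$, and $\kappa:=L\Delta/\zeta^2\ge1$. All parameters except $\delta$ are known, and $n$ denotes the number of workers.

- (Golden ratio barrier) Under uniform heterogeneity on the initial sublevel set, one algorithm attains squared error $O(\kappa^{3-\sqrt5}\delta^{\sqrt5-1}\zeta^2)$ for all $0<\delta<1/2$. No algorithm attains a higher power of $\delta$ uniformly in $n$. The best worst-case ratio to the squared error for known $\delta$ is $\Theta(\min\{n^2,(\kappa n)^{2/3}\})$.
- (Characterization) We allow the heterogeneity bound to be any nondecreasing function of the loss, and determine which dependences of the error on $\delta$ are attainable. Under uniform heterogeneity the bounds match up to universal constants. The lower bound holds for randomized algorithms that see the entire local objectives.
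- (Sharp thresholds) Suppose that the $r$-th power mean of the gradient deviations grows like the $p$-th power of the loss, with $r>1$ and $\delta\le1/4$. We find the optimal adaptive exponent. It is worse than for known $\delta$ exactly when $r>2$ and $p>1$. In particular, the adaptive error $O(\delta^2\zeta^2)$ extends from constant to linearly growing uniform heterogeneity, and to no higher power.

**Related Work.** The closest work is Murata et al. (2024), whose screening builds on Alistarh et al. (2018). Their lower bound, like that of Karimireddy et al. (2022), uses two indistinguishable instances with the same Byzantine fraction. We use the same principle with two different fractions. Allouah et al. (2023) let heterogeneity grow with the gradient norm, and Shi et al. (2025) study oracle complexity. Both work with a given bound on $\delta$.

Yang et al. (2025) and Chen et al. (2025) quantify the cost of overestimating $\delta$ for aggregators that must work at every heterogeneity level. Jain et al. (2022) similarly show that mean estimation cannot adapt to the corruption level and the variance together. Our server knows the heterogeneity bound, so those obstructions do not apply.

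When only the corruption level is unknown, Jain et al. (2022) prove that robust estimation in a metric space adapts at a constant-factor cost. They ask whether their approach extends to problems such as gradient descent. Our lower bound shows that no such general result holds for finding stationary points. Carmon & Hinder (2024) study the price of adaptivity to other parameters, without corruption.

Our upper bound borrows two ideas. The output rule follows the principle of Lepskii (1991), and Lemma 1 is the standard resilience property of bounded moments (Steinhardt et al., 2018).

## 2 NOTATION AND PROBLEM SETTINGS

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. We set $0\cdot\infty=0$ and $1/\infty=0$. Fix $r\in(1,\infty]$ and let $\theta:=1-1/r$. For vectors $v=(v_i)$ and a nonempty index set $S$, let $\bar v_S$ be their mean over $S$, and put

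$$\rho_r(v,S;w):=\Big(\frac1{|S|}\sum_{i\in S}\|v_i-w\|^r\Big)^{1/r},\qquad \rho_r(v,S):=\rho_r(v,S;\bar v_S).$$

For $r=\infty$ the power mean is a maximum. By the triangle and Jensen inequalities, $\rho_r(v,S)\le2\rho_r(v,S;w)$ for every $w$.

**Problem Settings.** An unknown set $\mathcal G\subset[n]$ of $(1-\delta)n$ workers is honest. The other workers may send anything. Starting from a given point $x^0\in\mathbb R^d$, the server seeks a point where $f:=|\mathcal G|^{-1}\sum_{i\in\mathcal G}f_i$ has a small gradient.

The server knows that $\delta\in\Lambda$, where $\Lambda$ is a nonempty set of multiples of $1/n$ in $[0,1/2)$. A singleton $\Lambda$ means that $\delta$ is known. For $n\ge3$, let $\Lambda_n$ be the set of all multiples of $1/n$ in $(0,1/2)$.

### 2.1 Assumptions

Let $u(x):=(f(x)-f(x^0))\vee0$ be the loss in excess of the initial loss. Let $Z:[0,\infty)\to(0,\infty]$ be nondecreasing and write $\zeta:=Z(0)$. We always assume $\kappa=L\Delta/\zeta^2\ge1$.

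**Assumption 1.** *For $i\in\mathcal G$, the gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The function $f$ attains its minimum, and $f(x^0)-\min f\le\Delta$.*

**Assumption 3.** *At any $x$, an honest worker $i$ can draw fresh independent unbiased gradients $g$ with $\mathbb P(\|g-\nabla f_i(x)\|\ge s)\le2\exp(-s^2/(2\sigma^2))$ for all $s>0$.*

**Assumption 4.** *For all $x\in\mathbb R^d$, $\ \rho_r((\nabla f_i(x))_i,\mathcal G)\le Z(u(x))$.*

**Definition 1.** *The class $\mathcal C_r(Z)$ consists of the instances satisfying Assumptions 1–4.*

Our main examples are $Z_p(u):=\zeta(1+u/\Delta)^p$ for $p\in[0,\infty)$, and their limit $Z_\infty$, which equals $\zeta$ at $0$ and $\infty$ elsewhere.

- $\mathcal C_{\rm UH}:=\mathcal C_\infty(Z_0)$ and $\mathcal C_2(Z_0)$ impose the uniform and mean heterogeneity conditions of Murata et al. (2024).
- $\mathcal C_{\rm SUH}:=\mathcal C_\infty(Z_\infty)$ imposes uniform heterogeneity only on the initial sublevel set.

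Murata et al. (2024) also assume bounded gradients, although the bound does not enter their asymptotic error. Our upper bound does not need this assumption, and our hard instances satisfy it.

**Definition 2.** *A profile is a nondecreasing function $e:\Lambda\to[0,\infty)$. An algorithm attains $e$ on a class if, for every $\delta\in\Lambda$, every instance with that Byzantine fraction and every attack, its output satisfies $\|\nabla f(\hat x)\|\le e(\delta)$ with probability at least $2/3$.*

The squared error is thus $e(\delta)^2$. The algorithm may depend on $n,\Lambda,L,\Delta,\sigma,r,Z$. The next definition will characterize the attainable profiles.

**Definition 3.** *For a profile $e$ and $\beta\le\delta$ in $\Lambda$, let $F_{\beta,\delta}(u):=\delta^\theta\zeta+\beta^\theta Z(u)$. If $\beta>0$, also let*

$$\Phi_{\beta,\delta}(u):=\int_0^u\frac{dv}{F_{\beta,\delta}(v)},\qquad U:=\sup\big(\{0\}\cup\{u\ge0:\beta^\theta Z(u)\le e(\delta)\}\big).$$

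*The profile is admissible if $e(\delta)\ge\delta^\theta\zeta$ on $\Lambda$ and each pair $0<\beta<\delta$ in $\Lambda$ satisfies at least one of*

$$\text{(C1)}\ \ \delta^\theta\zeta\le e(\beta),\qquad \text{(C2)}\ \ \beta L\Delta\le e(\beta)e(\delta),\qquad \text{(C3)}\ \ \Delta\le e(\beta)\,\Phi_{\beta,\delta}(U).$$

For an admissible profile, (C1) also holds when $\beta=\delta$, and (C2) holds when $\beta=0$. Any profile above an admissible profile is admissible.

## 3 APPROACH AND PROPOSED ALGORITHM

**Review of Momentum Screening.** MS discards a worker's momentum unless at least half of all momenta are near it, and steps along the average of the rest. Under a global heterogeneity bound no honest worker is discarded, so the bias is $O(\delta\zeta)$. MS keeps moving even when the average is smaller than this bias, because it does not know $\delta$. The true loss can then increase.

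**Our Approach: Budgeted Screening.** We first explain informally why every adaptive method faces this difficulty on $\mathcal C_{\rm SUH}$. Take $L=\Delta=\zeta=1$.

To be accurate under a small fraction $\beta$, an algorithm must follow a slope of size about $e(\beta)$ for a distance of about $1/e(\beta)$. A larger fraction $\delta\approx e(\beta)$ can fake this slope while the true loss rises. Once the algorithm has left the sublevel set, $\beta n$ honest gradients can separate from the others as fast as smoothness permits. They look exactly like the $\beta n$ attackers of the first scenario, but ignoring them causes an error of about $\beta/e(\beta)$. This suggests

$$e(\beta)\,e(e(\beta))\gtrsim\beta.$$

For $e(\delta)=\delta^\alpha$ it gives $\alpha+\alpha^2\le1$, that is, $\alpha\le(\sqrt5-1)/2$.

The same reasoning suggests an algorithm: the more workers the server has discarded, the shorter the distance it may travel. Each condition of Definition 3 gives a reason why the distance $\Delta/e(\beta)$ is safe. Under (C1), the attackers cannot raise the loss. Under (C2), smoothness limits the effect of discarded honest workers. Under (C3), the loss rises too slowly to reach a harmful level.

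**Concrete Procedures.** Let $\gamma:=(1-2\max\Lambda)^{-1/r}$ and $K:=60\gamma$. Note that $\gamma=1$ for $r=\infty$.

> **Algorithm 1: Budgeted Screening**$(x^0,e,T,b)$
>
> 1. Set $\varepsilon=\sqrt{L\Delta/T}$, $\ \tilde e=e\vee\varepsilon$ and $h=\varepsilon/(KL)$.
> 2. For $t=0,\dots,T-1$:
>    - Each worker sends a vector $g_i^t$. For an honest worker this is the mean of $b$ stochastic gradients at $x^t$.
>    - Set $(m^t,\beta_t)=\mathrm{Screen}(g_1^t,\dots,g_n^t)$.
>    - Set $x^{t+1}=x^t-h\,m^t/\|m^t\|$, with no move if $m^t=0$.
> 3. Call $(\beta,t)\in\Lambda\times\{0,\dots,T-1\}$ *accepted* if
> $$\max_{s\le t}\beta_s\le\beta,\qquad Kth<\Delta/\tilde e(\beta),\qquad \|m^t\|\le4K\tilde e(\beta).$$
> 4. Among the accepted pairs, take the smallest $\beta$ and then the smallest $t$, and return $\hat x=x^t$. If there is none, return $x^0$.

> **Algorithm 2: Screen**$(g_1,\dots,g_n)$
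>
> 1. Find a largest $S\subset[n]$ such that $\rho_r(g,S;g_j)\le6\zeta$ for some $j\in[n]$.
> 2. Return $(\bar g_S,\ 1-|S|/n)$.

**Remark 1.** For each $j$ it suffices to examine sets of nearest neighbors of $g_j$. Algorithm 2 therefore takes $O(n^2(d+\log n))$ operations.

## 4 CONVERGENCE ANALYSIS

**Overview of Analysis.** Lemma 1 bounds the effect of deleting workers, and Lemma 2 controls the noise. Proposition 1 bounds the aggregation error, including when honest workers are discarded. For Theorem 1, we show that the true fraction $\delta$ is accepted and that accepting a smaller fraction is harmless. The proofs are in Section A.

**Lemma 1.** *Let $\emptyset\ne I\subset S$ and $\lambda=|S\setminus I|/|S|$. Then $\|\bar v_I-\bar v_S\|\le2\lambda^\theta(1-\lambda)^{-1/r}\rho_r(v,S)$.*

**Lemma 2.** *There is a universal constant $c$ with the following property. Let $q\in(0,1)$ and*

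$$b\ge c\,\sigma^2\Big(\frac1{\zeta^2}+\frac1{n\varepsilon^2}\Big)\log\frac{2d(n+1)T}{q}.$$

*Let $\mathcal E$ be the event that $\|g_i^t-\nabla f_i(x^t)\|\le\zeta$ and $\|\bar g^t_{\mathcal G}-\nabla f(x^t)\|\le\varepsilon$ for all $i\in\mathcal G$ and $t<T$. Under Assumption 3, $\mathbb P(\mathcal E)\ge1-q$.*

**Proposition 1** (Aggregation Error Bound). *Under Assumptions 1 and 4, the following hold on $\mathcal E$, with $u_t:=u(x^t)$.*

1. *If $u_t=0$, then $\beta_t\le\delta$.*
2. *If $\beta_t\le\beta\le\delta$, then*
$$\|m^t-\nabla f(x^t)\|\le\varepsilon+K\delta^\theta\zeta+K\min\{\beta^\theta Z(u_t),\ \beta Lth\}.$$

**Theorem 1.** *Let $e$ be admissible and choose $b$ as in Lemma 2. For every $\delta\in\Lambda$, every instance in $\mathcal C_r(Z)$ and every attack, Algorithm 1 satisfies*

$$\|\nabla f(\hat x)\|\le420\,\gamma\,\Big(e(\delta)\vee\sqrt{L\Delta/T}\Big)$$

*with probability at least $1-q$.*

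**Remark 2.** Proposition 1 shows that, inside the sublevel set, the gradient can be estimated to within $\varepsilon+O(\gamma\delta^\theta\zeta)$ without knowing $\delta$. The price of adaptivity comes from having to leave that set.

## 5 LOWER BOUND FOR $\mathcal C_r(Z)$

The lower bound uses one collection of $n$ functions that can be read as two instances. In each reading, the Byzantine workers follow the protocol for their own functions, so the algorithm's output has the same distribution in both. The proofs are in Section B.

**Proposition 2.** *Let $0<\beta<\delta<1/2$ be multiples of $1/n$. Suppose that (C1), (C2) and (C3) all fail when $e(\beta)$ and $e(\delta)$ are replaced by numbers $E_0,E_1>0$. Put $R=9\Delta/E_0$ and $x^0=0$. There are convex functions $f_1,\dots,f_n$ on $\mathbb R$, with bounded derivatives, and two choices of the honest set with the following properties.*

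- *Instance I has Byzantine fraction $\beta$, lies in $\mathcal C_r(Z_0)\subset\mathcal C_r(Z)$, and has $|f'(x)|\ge E_0/10$ for $x\le R$.*
- *Instance II has Byzantine fraction $\delta$, lies in $\mathcal C_r(Z)$, and has $|f'(x)|\ge E_1/2$ for $x\ge R$.*

**Theorem 2.** *If some algorithm attains $e$ on $\mathcal C_r(Z)$, then $11e$ is admissible. This holds in every dimension, even if the algorithm is randomized, the local objectives are convex with bounded gradients, and each worker can send its entire objective to the server.*

Theorems 1 and 2 determine the positive attainable profiles up to a factor $O(\gamma)$, with no continuity or growth condition on $Z$.

## 6 OPTIMAL ADAPTIVE RATES

If $\Lambda=\{\delta\}$, there are no pairs to check. Hence, for known $\delta>0$, the optimal squared error on $\mathcal C_\infty(Z)$ is $\Theta(\delta^2\zeta^2)$ for every $Z$. We now evaluate Definition 3 for unknown $\delta$. The proofs are in Section C.

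**Theorem 3** (Golden Ratio Barrier). *Consider $\mathcal C_{\rm SUH}$ with $\Lambda=\Lambda_n$. Let $\varphi=(\sqrt5-1)/2$ and*

$$e_*(\delta):=\kappa^{1-\varphi}\delta^{\varphi}\zeta.$$

1. *For large enough $T$ and $b$, Algorithm 1 attains $420e_*$.*
2. *If $n$ is large enough that $e_*(1/n)<\zeta/2$, no algorithm attains $e_*/22$.*
3. *The infimum of those $A$ for which $\delta\mapsto A\delta\zeta$ is attainable is $\Theta(n\wedge(\kappa n)^{1/3})$.*

**Theorem 4** (Optimal Exponents). *Fix $r\in(1,\infty]$, $p\in[0,\infty]$ and $L,\Delta,\zeta$. Take $\Lambda=\Lambda_n\cap(0,1/4]$; if $r=\infty$, one may instead take $\Lambda=\Lambda_n$. Let $\alpha_*$ be the largest $\alpha$ such that, for some $A$ independent of $n$, the profile $A\delta^\alpha\zeta$ is attainable on $\mathcal C_r(Z_p)$ for every $n\ge4$.*

*If $r\le2$ or $p\le1$, then $\alpha_*=\theta$, and for $p\le1$ the constant $A$ can be universal. Otherwise $1/2<\alpha_*<\theta$, and $\alpha_*$ is the positive root of*

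$$\alpha^2=\theta\Big(1-\alpha+\frac{2\alpha-1}{p}\Big).$$

Table 1 lists the main cases. Its entries hide factors depending on $\kappa$.

| Heterogeneity | Known $\delta$ | Unknown $\delta$, $p\le1$ | Unknown $\delta$, $p=2$ | Unknown $\delta$, $p=\infty$ |
|---|---|---|---|---|
| Mean ($r=2$) | $\delta$ | $\delta$ | $\delta$ | $\delta$ |
| Uniform ($r=\infty$) | $\delta^2$ | $\delta^2$ | $\delta^{\sqrt2}$ | $\delta^{\sqrt5-1}$ |

Table 1: Optimal power of $\delta$ in the squared error on $\mathcal C_r(Z_p)$.

The construction also shows what happens to any method that is adaptive and optimal under the global assumption.

**Corollary 1.** *Let $A\ge1$. Suppose that, with one Byzantine worker, an algorithm attains $A\zeta/n$ on the noiseless instances of $\mathcal C_{\rm UH}$ with bounded gradients. Let $k$ be an integer with $11A<k<n/2$. With $k$ Byzantine workers, each of the following occurs with probability at least $2/3$.*

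1. *On some instance of $\mathcal C_{\rm UH}$, $\ f(\hat x)-f(x^0)\ge k\Delta/(5A)$.*
2. *On some instance of $\mathcal C_{\rm SUH}$, $\ \|\nabla f(\hat x)\|\ge\kappa\zeta/(24A)$.*

**Remark 3.** When run long enough, MS satisfies the hypothesis with a universal $A$, by Theorem 1 of Murata et al. (2024) and Markov's inequality. On $\mathcal C_{\rm SUH}$, a constant number of attackers can therefore cause it an error that does not vanish as $n\to\infty$. This is consistent with their theorem, which concerns gradient norms on $\mathcal C_{\rm UH}$.

## 7 LIMITATIONS AND FUTURE WORK

The exponents describe guarantees that hold for all $\delta$ at once. An algorithm can do better at a chosen fraction by doing worse at others, and Definition 3 describes that trade-off.

The gradient bound of our hard instances grows with $n$. If gradients are bounded by a fixed $G$ and the error may depend on $G$, then MS already gives $O(\delta^2G^2)$. Further structure, such as a bound on each worker's own initial gap, could also change the exponents.

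Finally, Algorithm 1 needs $\Delta$, whereas MS does not. We have not optimized its constants or its sample complexity, and we have not tested it numerically.

## 8 CONCLUSION

For smooth objectives with a known bound on the initial gap, we have characterized adaptation to the Byzantine fraction when the heterogeneity bound depends on the loss. The adaptive error $O(\delta^2\zeta^2)$ survives linear growth of uniform heterogeneity and fails for every higher power. When heterogeneity is bounded only on the initial sublevel set, the optimal adaptive exponent of the squared error is $\sqrt5-1$.

## REFERENCES

Dan Alistarh, Zeyuan Allen-Zhu, and Jerry Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

Youssef Allouah, Rachid Guerraoui, Nirupam Gupta, Rafaël Pinot, and Geovani Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591, 2023.

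Yair Carmon and Oliver Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

Ziyi Chen, Su Zhang, and Heng Huang. Trade-off in estimating the number of Byzantine clients in federated learning. arXiv:2510.04432, 2025.

Ayush Jain, Alon Orlitsky, and Vaishakh Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.

Chi Jin, Praneeth Netrapalli, Rong Ge, Sham M. Kakade, and Michael I. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

Sai Praneeth Karimireddy, Lie He, and Martin Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 1991.

Tomoya Murata, Kenta Niwa, Takumi Fukami, and Iifan Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. *ICLR*, 2024.

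Qiankun Shi, Jie Peng, Kun Yuan, Xiao Wang, and Qing Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

Jacob Steinhardt, Moses Charikar, and Gregory Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

Yi-Rui Yang, Chang-Wei Shi, and Wu-Jun Li. On the tension between Byzantine robustness and no-attack accuracy in distributed learning. *ICML*, PMLR 267:71051–71072, 2025.

## A CONVERGENCE ANALYSIS

### A.1 Proof of Lemma 1

We have

$$(1-\lambda)(\bar v_I-\bar v_S)=\frac1{|S|}\sum_{i\in I}(v_i-\bar v_S)=-\frac1{|S|}\sum_{i\in S\setminus I}(v_i-\bar v_S).$$

Hölder's inequality, applied to each sum, bounds the norm of this vector by $(\lambda\wedge(1-\lambda))^\theta\rho_r(v,S)$. Now use $\lambda\wedge(1-\lambda)\le2\lambda(1-\lambda)$ and divide by $1-\lambda$. ∎

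### A.2 Proof of Lemma 2

We use the following inequality of Jin et al. (2019). If $X_1,\dots,X_N\in\mathbb R^d$ are independent, centered, and satisfy the tail bound of Assumption 3, then

$$\Big\|\sum_jX_j\Big\|\le c'\sigma\sqrt{N\log(2d/q')}$$

with probability at least $1-q'$, where $c'$ is universal.

Condition on the history before round $t$ and take $q'=q/((n+1)T)$. Apply the inequality to each honest minibatch, with $N=b$, and to their union, with $N=b|\mathcal G|>bn/2$. A union bound over these at most $(n+1)T$ events proves the claim. ∎

### A.3 Proof of Proposition 1

Write $g_i=g_i^t$ and $\xi_i=g_i-\nabla f_i(x^t)$ for $i\in\mathcal G$. On $\mathcal E$ we have $\rho_r(\xi,\mathcal G)\le2\zeta$, and hence $\rho_r(g,\mathcal G)\le Z(u_t)+2\zeta$.

**Part 1.** If $u_t=0$, then $\rho_r(g,\mathcal G)\le3\zeta$, so some $j\in\mathcal G$ has $\|g_j-\bar g_{\mathcal G}\|\le3\zeta$. Thus $\rho_r(g,\mathcal G;g_j)\le6\zeta$. The set $S$ chosen by Algorithm 2 therefore has $|S|\ge|\mathcal G|$.

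**Part 2.** Let $I=S\cap\mathcal G$. Since $\beta_t\le\beta\le\delta$, both $S$ and $\mathcal G$ have more than $n/2$ elements, and

$$|I|\ge(1-2\delta)n,\qquad \frac{|S\setminus I|}{|S|}\le2\delta,\qquad\frac{|\mathcal G\setminus I|}{|\mathcal G|}\le2\beta.$$

We also have $\rho_r(g,S)\le12\zeta$. Lemma 1 gives

$$\|\bar g_S-\bar g_I\|\le48\gamma\delta^\theta\zeta,\qquad \|\bar g_I-\bar g_{\mathcal G}\|\le4\gamma\beta^\theta(Z(u_t)+2\zeta).$$

For another bound on the second difference, write, for $i\in\mathcal G$,

$$g_i=\big(\nabla f_i(x^0)+\xi_i\big)+\big(\nabla f_i(x^t)-\nabla f_i(x^0)\big).$$

The first family has $\rho_r\le3\zeta$. The second has $\rho_\infty\le2Lth$, because $\|x^t-x^0\|\le th$. Applying Lemma 1 to the two families, with exponents $r$ and $\infty$ respectively, gives

$$\|\bar g_I-\bar g_{\mathcal G}\|\le12\gamma\beta^\theta\zeta+8\beta Lth.$$

Together these bounds yield

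$$\|m^t-\bar g_{\mathcal G}\|\le60\gamma\delta^\theta\zeta+8\gamma\min\{\beta^\theta Z(u_t),\beta Lth\}.$$

It remains to add $\|\bar g_{\mathcal G}-\nabla f(x^t)\|\le\varepsilon$. ∎

### A.4 Proof of Theorem 1

We work on $\mathcal E$ and use the admissibility of $\tilde e$. If $m^t\ne0$, smoothness and $Lh/2\le\varepsilon$ give

$$f(x^{t+1})-f(x^t)\le-h\big(\|m^t\|-\|m^t-\nabla f(x^t)\|-\varepsilon\big).$$

Suppose that $\beta\in\Lambda$, $\beta_t\le\beta\le\delta$ and $\|m^t\|>4K\tilde e(\beta)$. By Proposition 1 and $2\varepsilon\le K\tilde e(\beta)$,

$$f(x^{t+1})-f(x^t)<Kh\big(F_{\beta,\delta}(u_t)-3\tilde e(\beta)\big).\tag{1}$$

**The true fraction is accepted.** Suppose that no pair $(\delta,t)$ is accepted, and let $N=\lceil\Delta/(Kh\tilde e(\delta))\rceil$. Since $\Delta/(Kh\tilde e(\delta))\le L\Delta/\varepsilon^2=T$, we have $N\le T$. Every $t<N$ satisfies the second acceptance condition for $\delta$.

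We argue by induction on $t<N$. If $u_0=\dots=u_t=0$, Proposition 1 gives the first acceptance condition. The third must then fail, so (1) applies with $\beta=\delta$. Since $F_{\delta,\delta}(0)=2\delta^\theta\zeta\le2\tilde e(\delta)$, the loss decreases by more than $Kh\tilde e(\delta)$. In particular $u_{t+1}=0$.

After $N$ steps the loss has decreased by more than $\Delta$, which contradicts Assumption 2.

**The selected pair is accurate.** Let $(\beta,\hat t)$ be the selected pair. We have just shown that $\beta\le\delta$. For $t<\hat t$, the pair $(\beta,t)$ inherits the first two acceptance conditions, so it fails the third. Thus (1) holds for all $t<\hat t$. We claim that

$$\min\{\beta^\theta Z(u_{\hat t}),\ \beta L\hat th\}\le\tilde e(\delta).\tag{2}$$

*Case (C1).* Here $F_{\beta,\delta}(0)\le2\delta^\theta\zeta\le2\tilde e(\beta)$. By (1) and induction, $u_{\hat t}=0$. Then $\beta^\theta Z(0)\le\delta^\theta\zeta\le\tilde e(\delta)$.

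*Case (C2).* The second acceptance condition gives $\beta L\hat th\le\beta L\Delta/\tilde e(\beta)\le\tilde e(\delta)$.

*Case (C3).* Abbreviate $F=F_{\beta,\delta}$ and $\Phi=\Phi_{\beta,\delta}$. By (1), $u_{t+1}\le u_t+KhF(u_t)$ for $t<\hat t$. Because $F$ is nondecreasing, this implies $\Phi(u_{t+1})\le\Phi(u_t)+Kh$. The same conclusion holds if $F(u_t)=\infty$, since $\Phi$ is then constant beyond $u_t$. Summing,

$$\Phi(u_{\hat t})\le K\hat th<\Delta/\tilde e(\beta)\le\Phi(U).$$

Hence $u_{\hat t}<U$, and monotonicity of $Z$ gives $\beta^\theta Z(u_{\hat t})\le\tilde e(\delta)$.

This proves (2). The third acceptance condition and Proposition 1 now give

$$\|\nabla f(\hat x)\|\le4K\tilde e(\beta)+\varepsilon+2K\tilde e(\delta)\le7K\tilde e(\delta)=420\gamma\,\tilde e(\delta).\qquad∎$$

## B LOWER BOUND FOR $\mathcal C_r(Z)$

We take $d=1$, $x^0=0$ and exact gradients. In higher dimensions, let the functions ignore the other coordinates.

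Let $0<\beta\le\delta<1/2$. Choose disjoint sets $\mathcal P,\mathcal Q\subset[n]$ of sizes $\delta n$ and $\beta n$, and put

$$\nu=\frac{\delta^\theta\zeta}2,\qquad\lambda_{\mathcal P}=\frac{\delta}{1-\beta}\ge\delta,\qquad\lambda_{\mathcal Q}=\frac{\beta}{1-\delta}\ge\beta.$$

Given continuous functions $\chi$ and $y\ge0$, define $f_i(0)=0$ and

$$f_i'(x)=\begin{cases}\chi(x)-\nu/\lambda_{\mathcal P}&(i\in\mathcal P),\\ \chi(x)+y(x)/\lambda_{\mathcal Q}&(i\in\mathcal Q),\\ \chi(x)&(\text{otherwise}).\end{cases}$$

In Instance I the Byzantine set is $\mathcal Q$, and in Instance II it is $\mathcal P$. The two honest objectives satisfy

$$f_{\rm I}'=\chi-\nu,\qquad f_{\rm II}'=\chi+y.$$

Using $\rho_r(v,S)\le2\rho_r(v,S;w)$ with $w=\chi(x)$, the heterogeneity at $x$ is at most

$$2\nu\lambda_{\mathcal P}^{-\theta}\le\zeta\quad\text{in Instance I},\qquad 2y(x)\beta^{-\theta}\quad\text{in Instance II}.\tag{3}$$

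Below, $\operatorname{clip}$ denotes projection onto $[-\zeta,\zeta]$.

### B.1 Proof of Proposition 2

Write $F=F_{\beta,\delta}$ and $\Phi=\Phi_{\beta,\delta}$. The failure of the three conditions means that

$$E_0<2\nu\le\zeta,\qquad\frac{E_1}{\beta L}<\frac\Delta{E_0},\qquad\Phi(U)<\frac\Delta{E_0}.\tag{4}$$

In particular $U<\infty$, since otherwise $F$ would be bounded and $\Phi(U)=\infty$.

**Construction of $\chi$.** Let

$$\chi(x)=\operatorname{clip}\Big(\nu-\frac{E_0}{10}+L(x\wedge0)+L((x-R)\vee0)\Big).$$

This function is nondecreasing, $L$-Lipschitz and constant on $[0,R]$. By (4), $\chi\ge\nu/2$ on $[0,\infty)$.

**Construction of $y$.** We raise $y$ in stages, waiting each time until the loss $f_{\rm II}$ is high enough to permit the next level. Choose $N\ge0$ with $2^{-N}E_1\le2\nu$. Set $y_{-1}=U_{-1}=0$ and, for $k=0,\dots,N$,

$$y_k=2^{k-N}E_1,\qquad U_k=\sup\big(\{0\}\cup\{u\ge0:\beta^\theta Z(u)\le y_k\}\big).$$

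Then $U_0\le\dots\le U_N=U$. Let $y=0$ on $(-\infty,0]$. Moving right from $0$, carry out the following two steps for $k=0,\dots,N$ in turn.

1. Hold $y$ at $y_{k-1}/2$ on an interval of length $\ell_k=4(U_k-U_{k-1})/(2\nu+y_{k-1})$.
2. Increase $y$ with slope $\beta L$ until it reaches $y_k/2$.

Afterwards keep $y=E_1/2$.

For $0\le u<U_k$ we have $F(u)\le2\nu+y_k\le2(2\nu+y_{k-1})$. Thus $\ell_k\le8(\Phi(U_k)-\Phi(U_{k-1}))$. By (4), all the stages together have length at most

$$8\Phi(U)+\frac{E_1}{2\beta L}<\frac{9\Delta}{E_0}=R.$$

So $y$ varies only on $[0,R]$, and $y=E_1/2$ on $[R,\infty)$.

**Verification of the assumptions.**

- (Assumption 1) Both $\chi$ and $y/\lambda_{\mathcal Q}$ are bounded, nondecreasing and $L$-Lipschitz. The first is constant on $[0,R]$, and the second varies only there. Hence every $f_i$ is convex and $L$-smooth, with a bounded derivative.
- (Assumption 2) The minimizer of $f_{\rm I}$ is $R+E_0/(10L)$, and the gap is $9\Delta/10+E_0^2/(200L)\le\Delta$. Here we used $E_0^2\le\zeta^2\le L\Delta$. The minimizer of $f_{\rm II}$ is $-\chi(0)/L$, and the gap is at most $\nu^2/(2L)\le\Delta$.
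- (Assumption 3) The gradients are exact.
- (Assumption 4) For Instance I, (3) gives the bound $\zeta$ everywhere. For Instance II, we have $f_{\rm II}'>0$ on $[0,\infty)$, and $f_{\rm II}'\ge(2\nu+y_{k-1})/4$ on the $k$-th holding interval. The loss gains at least $U_k-U_{k-1}$ on that interval. Hence $f_{\rm II}(x)>U_k$ strictly to the right of it. If $y(x)>0$, choose $k$ with $y_{k-1}<2y(x)\le y_k$. Then $x$ lies strictly to the right of the $k$-th holding interval, so
$$\beta^\theta Z(f_{\rm II}(x))>y_k\ge2y(x).$$
By (3), this is the required bound. If $y(x)=0$, the heterogeneity is zero.

Finally, $f_{\rm I}'\le-E_0/10$ on $(-\infty,R]$, and $f_{\rm II}'\ge y=E_1/2$ on $[R,\infty)$. ∎

### B.2 Proof of Theorem 2

We first show $e(\delta)\ge\delta^\theta\zeta/4$ for $\delta>0$, by the standard argument of Karimireddy et al. (2022) and Murata et al. (2024). Take $\beta=\delta$, $y=0$ and $\chi(x)=\operatorname{clip}(Lx)$. Both instances lie in $\mathcal C_r(Z)$, by (3) and $\nu^2/(2L)\le\Delta$.

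The output has the same law in both instances, and each success event has probability at least $2/3$. Some $x$ therefore satisfies $|f_{\rm I}'(x)|\vee|f_{\rm II}'(x)|\le e(\delta)$. Since $f_{\rm II}'-f_{\rm I}'=\nu$, we get $e(\delta)\ge\nu/2=\delta^\theta\zeta/4$.

Consequently, if $11e$ is not admissible, some pair $0<\beta<\delta$ violates all three conditions. Apply Proposition 2 with $E_0=11e(\beta)>0$ and $E_1=11e(\delta)>0$. Success in Instance I requires $\hat x>R$, while success in Instance II requires $\hat x<R$. These events cannot both have probability at least $2/3$. ∎

## C OPTIMAL ADAPTIVE RATES

### C.1 Proof of Theorem 3

Here $\theta=\gamma=1$ and $U=0$, so (C3) never holds. Regard $e_*$ as a function on $(0,\infty)$. From $\varphi+\varphi^2=1$ and $(1-\varphi)(2+\varphi)=1$ we obtain

$$e_*(\beta)\,e_*\big(e_*(\beta)/\zeta\big)=\kappa^{(1-\varphi)(2+\varphi)}\beta^{\varphi+\varphi^2}\zeta^2=\beta L\Delta.\tag{5}$$

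**Part 1.** Clearly $e_*(\delta)\ge\delta\zeta$. If (C1) fails, then $\delta>e_*(\beta)/\zeta$, and (5) gives (C2). Thus $e_*$ is admissible. Apply Theorem 1 with $q=1/3$ and $T\ge L\Delta/e_*(1/n)^2$.

**A necessary condition.** Let $E$ be a nondecreasing function on $(0,\infty)$ that is admissible on $\Lambda_n$. Put $\beta=1/n$ and suppose that $E(\beta)<\zeta/4$. Let $\delta$ be the least multiple of $1/n$ exceeding $E(\beta)/\zeta$. Since $E(\beta)/\zeta\ge1/n$, we have $\beta<\delta\le2E(\beta)/\zeta<1/2$. This pair violates (C1), so it satisfies (C2). Hence

$$E(\beta)\,E\big(2E(\beta)/\zeta\big)\ge\beta L\Delta.\tag{6}$$

**Part 2.** If $e_*/22$ were attainable, then $E=e_*/2$ would be admissible by Theorem 2. By (5), the left side of (6) would equal $\beta L\Delta/4$, a contradiction.

**Part 3.** Let $E(\delta)=A\delta\zeta$. If $A=n$, (C1) always holds. If $A=(\kappa n)^{1/3}$ and (C1) fails, then $\delta>A\beta$ and

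$$E(\beta)E(\delta)\ge A^3\beta^2\zeta^2=n\beta^2L\Delta\ge\beta L\Delta.$$

So $E$ is admissible in both cases. Conversely, if $E$ is admissible and $A<n/4$, then (6) gives $2A^3\ge\kappa n$. Theorems 1 and 2 complete the proof. ∎

### C.2 Proof of Theorem 4

Since $\gamma\le2$, Theorems 1 and 2 let us replace attainability by admissibility. The requirement $e(1/n)\ge n^{-\theta}\zeta$ forces $\alpha\le\theta$. If $r\le2$, then $2\theta\le1$, and $e(\delta)=\sqrt\kappa\,\delta^\theta\zeta$ always satisfies (C2). This settles the case $r\le2$.

For $p\in[1,\infty]$ and $0<\beta<\delta$, put $W=(\delta/\beta)^{\theta/p}\ge1$ and $M=\delta^\theta\zeta/W$. We claim that, whenever $e(\delta)\ge\delta^\theta\zeta$,

$$e(\beta)\ge4M\ \Longrightarrow\ \text{(C1) or (C3)}\ \Longrightarrow\ e(\beta)\ge(1-1/p)M.\tag{7}$$

For $p=\infty$ this is immediate, because $W=1$ and (C3) fails. Let $p<\infty$.

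For the first implication, if $W\le4$ then (C1) holds. If $W>4$, note that $\beta^\theta Z_p(u)\le\delta^\theta\zeta\le e(\delta)$ for $u\le(W-1)\Delta$. Therefore

$$\Phi_{\beta,\delta}(U)\ge\frac{(W-1)\Delta}{2\delta^\theta\zeta}\ge\frac{\Delta}{4M},$$

which gives (C3).

The second implication is trivial if $p=1$ or if (C1) holds. In the remaining case it follows from (C3) and

$$\Phi_{\beta,\delta}(U)\le\frac{W\Delta}{\delta^\theta\zeta}+\Delta\int_W^\infty\frac{dv}{\beta^\theta\zeta v^p}=\frac{p}{p-1}\cdot\frac\Delta M.$$

**The case $p\le1$.** For $p=1$ we have $M=\beta^\theta\zeta$, so $4\delta^\theta\zeta$ is admissible by (7). Decreasing $Z$ only makes (C3) easier, so the same profile is admissible for $p<1$.

**The case $r>2$ and $p>1$.** Write $\delta=\beta^z$ with $z\in(0,1)$. Then

$$M=\zeta\beta^{\psi(z)},\qquad\psi(z):=\theta\Big(z+\frac{1-z}p\Big).$$

On $[0,1]$, the function $\psi$ increases strictly from $\theta/p<1$ to $\theta>1/2$, while $1/(1+z)$ decreases from $1$ to $1/2$. They meet at a unique $z_0\in(0,1)$, with a common value $\alpha_0\in(1/2,\theta)$. Substituting $z_0=(1-\alpha_0)/\alpha_0$ into $\psi(z_0)=\alpha_0$ gives the stated quadratic, which has exactly one positive root.

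The profile $e(\delta)=(4\vee\sqrt\kappa)\delta^{\alpha_0}\zeta$ is admissible. It is at least $\delta^\theta\zeta$. If $z\ge z_0$, then $e(\beta)\ge4M$ and (7) applies. If $z\le z_0$, then $\alpha_0(1+z)\le1$ and (C2) holds.

Finally, let $e(\delta)=A\delta^\alpha\zeta$ with $\alpha>\alpha_0$ and $A$ fixed. Take $\beta=1/n$ and $\delta=\lceil n^{1-z_0}\rceil/n=\Theta(\beta^{z_0})$. For large $n$, both belong to $\Lambda$ and $\beta<\delta$. As $n\to\infty$,

$$\frac{e(\beta)}M=O(\beta^{\alpha-\alpha_0})\to0,\qquad\frac{e(\beta)e(\delta)}{\beta L\Delta}=O(\beta^{\alpha/\alpha_0-1})\to0.$$

The second limit rules out (C2). If $e$ were admissible, (C1) or (C3) would therefore hold, and the first limit would contradict (7). Hence $\alpha_*=\alpha_0$. ∎
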